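# A TRANSLATED-PROJECTION ALGORITHM FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS, WITH ERROR BOUNDS IN PLACE OF SLATER'S CONDITION

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Apresentamos um algoritmo explícito para problemas de equilíbrio em $\mathbb R^n$ com uma restrição convexa $g(x)\le0$. Supomos que existe solução e que a bifunção é pseudomonótona em $\mathbb R^n$, semicontínua superiormente na primeira variável e convexa na segunda. A sequência inteira converge para a solução mais próxima do ponto inicial, desde que as tolerâncias de viabilidade decresçam com uma rapidez que depende apenas de $g$. Não se exigem ponto de Slater, multiplicadores ou paramonotonia. Para $n\ge3$, determinamos as famílias de cotas de erro que um único método pode tratar.

**PALAVRAS CHAVE.** Problema de equilíbrio, Condição de Slater, Cota de erro, Métodos de projeção.

**ABSTRACT**

We give an explicit algorithm for equilibrium problems in $\mathbb R^n$ with a convex constraint $g(x)\le0$. We assume that a solution exists and that the bifunction is pseudomonotone on $\mathbb R^n$, upper semicontinuous in its first variable and convex in its second. The whole sequence converges to the solution nearest the starting point, provided that the feasibility tolerances decrease at a speed that depends only on $g$. No Slater point, multiplier or paramonotonicity is required, and the tolerances $2^{-k}$ work for every semialgebraic or analytic $g$. For $n\ge3$ we prove a converse. If some subgradient-oracle method, even a randomized one with a fixed positive probability of success, converges on all these problems for a given family of concave error bounds, then so does our algorithm with one suitable tolerance sequence.

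**KEYWORDS.** Equilibrium problem, Slater condition, Error bound, Projection methods.

## 1. Introduction

Throughout, $g:\mathbb R^n\to\mathbb R$ is convex, and $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfies $f(x,x)=0$ and is convex in its second variable. Neither function need be differentiable. The equilibrium problem is

$$\text{find } x^*\in C\ \text{ with }\ f(x^*,y)\ge0\quad\forall\,y\in C,\qquad\text{where } C=\{x: g(x)\le0\}. \tag{1}$$

We write $S=S(f,C)$ for its solution set, and $\partial_2f(x,x)$ for the subdifferential of $f(x,\cdot)$ at $x$. We study methods that use only values of $g$, arbitrary elements of $\partial g(x)$ and $\partial_2f(x,x)$, and closed formulae.

Santos and Scheimberg (n.d.) combine reflections, which reach $C$ in finitely many steps, with a subgradient step projected onto a half-space. Their Theorem 1 states that the iterates converge to a solution under six assumptions.

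- **(A1)** $g(w)<0$ for some $w$ (Slater's condition).
- **(A2)** $S\neq\emptyset$.
- **(A3)** $f$ is pseudomonotone: for $x,y\in\mathbb R^n$, $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **(A4)** $\partial_2f$ is bounded on bounded sets.
- **(A5)** $f(\cdot,y)$ is upper semicontinuous for every $y$.
- **(A6)** If $x^*\in S$, $x\in C$ and $f(x,x^*)=f(x^*,x)=0$, then $x\in S$.

When feasible points can be computed, the paramonotonicity condition (A6) is known to be avoidable. Konnov (1998) treats set-valued variational inequalities under (A1). Burachik and Díaz Millán (2016) and Deng et al (2020) replace monotonicity by solvability of the dual problem, but project onto subsets of $C$. Díaz Millán (2026) reaches the nearest solution of a monotone set-valued problem by half-space projections, using a known Slater point and an oracle that approximately maximizes the dual gap.

The results we know without (A1) or projections onto $C$ need more monotonicity. Cegielski et al (2013) assume strong monotonicity. Iusem et al (2019) use monotonicity and a linear error bound. For monotone problems, Zhang, He and Muehlebach (2024) and Yao et al (2026) estimate the gap and the constraint violation.

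The difficulty is the following. For $v\in C$ and $u\in\partial_2f(v,v)$, the half-space $\{w:\langle u,w-v\rangle\le0\}$ contains $S$. Without (A1), a method may never find a point of $C$. For $v\notin C$ the half-space can miss a solution, and under (A3) and (A5) the error can tend to zero arbitrarily slowly with $\operatorname{dist}(v,C)$; see Example 1.

We remove this error by translating the evaluation points. At a solution, $C$ lies in a half-space all of whose points give valid cuts. Hence one of $n+1$ fixed small translations moves all sufficiently feasible points of a bounded region into that half-space. We run the $n+1$ translations together and always advance the one whose iterate is nearest to the starting point $x^0$. This gives two results.

- **Theorem 1.** Under (A2), (A3) and (A5), the whole sequence converges to $P_S(x^0)$ if the feasibility tolerances satisfy a condition (B) that involves only $g$. Every $g$ admits such tolerances. The choice $2^{-k}$ covers (A1), all Hölder error bounds, and all semialgebraic or analytic $g$.
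- **Theorem 2.** For $n\ge3$, one method handles all such problems with error bounds in a given family if and only if one modulus dominates the family. In that case our algorithm handles them. Otherwise no randomized method has a success probability bounded away from zero.

Several ingredients are borrowed. The feasibility loop combines the reflections of Konnov (1998) with the step rule of Herman (1975). The local test consists of steps like those of Santos and Scheimberg. Its two outcomes, a cut or approximate stationarity, follow the pattern of Konnov's method and of Goldstein (1977). The anchored projection is Haugazeau's. The lower bound uses a resisting oracle in the tradition of Nemirovski and Yudin (1983); a finite-horizon hardness result for simple bilevel problems is in Zhang, Chen, Xu and Zhang (2024). To our knowledge, the translation device and the two theorems are new.

Section 2 collects the tools. Section 3 states the algorithm and proves Theorem 1. Section 4 proves Theorem 2.

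## 2. Preliminary results

We write $B[x,r]$ for a closed ball, $P_K$ for the projection onto a closed convex set $K$, and

$$C_\varepsilon=\{x:g(x)\le\varepsilon\},\qquad H(a,b)=\{w:\langle w-b,a-b\rangle\le0\}.$$

Then $K\subseteq H(x,P_K(x))$, and

$$\|w-a\|^2\ge\|w-b\|^2+\|b-a\|^2\qquad\forall\,w\in H(a,b). \tag{2}$$

**Lemma 1** (Haugazeau; see Bauschke and Combettes (2001)). *Let $a\ne q$, $\chi=\langle x-a,a-q\rangle$, $\mu=\|x-a\|^2$, $\nu=\|a-q\|^2$ and $\rho=\mu\nu-\chi^2$. The set $K=H(x,a)\cap H(a,q)$ is empty exactly when $\rho=0$ and $\chi<0$. Otherwise,*

$$P_K(x)=\begin{cases}q&\text{if }\rho=0,\\ x+(1+\chi/\nu)(q-a)&\text{if }\rho>0,\ \chi\nu\ge\rho,\\ a+(\nu/\rho)\big(\chi(x-a)+\mu(q-a)\big)&\text{if }\rho>0,\ \chi\nu<\rho.\end{cases}$$

The next facts are standard.

**Lemma 2.** *Assume* (A3) *and* (A5), *and let $K$ be nonempty, closed and convex. Then:*

*i)* (A4) *holds.*

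*ii) $S(f,K)=\{x\in K:f(y,x)\le0\ \ \forall y\in K\}$. This set is closed and convex, and it is nonempty if $K$ is compact.*

*iii) For $x\in S(f,K)$ there is $u\in\partial_2f(x,x)$ with $\langle u,y-x\rangle\ge0$ for all $y\in K$.*

*Proof.* i) Let $X$ be compact and let $Q$ be a cube containing $X+B[0,1]$. By (A5), there is $M$ with $f(x,y)\le M$ for $x\in X$ and all vertices $y$ of $Q$. By convexity this holds for all $y\in Q$. For $0\ne u\in\partial_2f(x,x)$ we get $\|u\|\le f(x,x+u/\|u\|)\le M$.

ii) One inclusion is (A3). For the other, let $x$ belong to the right-hand side, $y\in K$, and $y_t=x+t(y-x)$ with $0<t\le1$. Then
$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,x)\le tf(y_t,y).$$
Letting $t\downarrow0$, (A5) gives $f(x,y)\ge0$. The right-hand side is closed and convex. Existence for compact $K$ is the minimax inequality of Fan (1972).

iii) This is the optimality condition for the minimizer $x$ of the finite convex function $f(x,\cdot)$ on $K$. □

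**Definition 1.** Let $\alpha>0$. A point $x$ is an *$\alpha$-solution* if $B[x,\alpha]$ meets $C_\alpha$ and, for each $y\in C$, there are $v\in B[x,\alpha]$ and $u\in\partial_2f(v,v)$ with
$$\langle u,y-v\rangle\ge-\alpha\,(1+\|y-x\|)\max\{1,\|u\|\}.$$

**Lemma 3.** *Assume* (A3) *and* (A5). *If $x^j$ is an $\alpha_j$-solution, $\alpha_j\to0$ and $x^j\to\bar x$, then $\bar x\in S$.*

*Proof.* Continuity of $g$ gives $\bar x\in C$. Fix $y\in C$ and take $v^j,u^j$ from Definition 1. Then $v^j\to\bar x$, and $\{u^j\}$ is bounded by Lemma 2(i). Hence
$$f(\bar x,y)\ge\limsup_j f(v^j,y)\ge\limsup_j\langle u^j,y-v^j\rangle\ge0.\qquad\square$$

For $C\neq\emptyset$ and $R,t>0$, put
$$E_R(t)=\sup\{\operatorname{dist}(y,C):\ g(y)\le t,\ \|y\|\le R\},$$
with $\sup\emptyset=0$. This quantity is nondecreasing in $R$ and $t$. By compactness, $E_R(t)\to0$ as $t\downarrow0$.

## 3. An explicit translated-projection algorithm

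In this section (A2), (A3) and (A5) are in force. The oracle may return any subgradient.

### 3.1. The inner loops

The first loop finds a point of $C_\varepsilon$. It projects when the violation is large and reflects when it is small.

**Algorithm IA$_\varepsilon$**

**Data:** $y^0\in\mathbb R^n$, $\varepsilon>0$. Set $j=0$.

**Step 1:** If $g(y^j)\le\varepsilon$, stop and return $y^j$.

**Step 2:** Take $s^j\in\partial g(y^j)$ and set
$$\mu_j=\min\{g(y^j),\,2(g(y^j)-\varepsilon)\},\qquad \sigma_j=\mu_j/\|s^j\|^2,\qquad y^{j+1}=y^j-\sigma_js^j.$$
Increase $j$ by one and go to Step 1.

Here $s^j\ne0$, because $g(y^j)>0$ and $C\ne\emptyset$.

**Proposition 1.** *Algorithm IA$_\varepsilon$ stops after finitely many steps. Its output $z\in C_\varepsilon$ satisfies $\|z-w\|\le\|y^0-w\|$ for all $w\in C_\varepsilon$.*

*Proof.* Since $\langle s^j,y^j-w\rangle\ge g(y^j)-g(w)$, we have
$$\|y^j-w\|^2-\|y^{j+1}-w\|^2=\sigma_j\big(2\langle s^j,y^j-w\rangle-\mu_j\big)\ge2\sigma_j(\varepsilon-g(w)). \tag{3}$$
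This gives the second claim.

Suppose that the loop is infinite, and fix $w\in C$. By (3), $\{y^j\}$ is bounded and $\sum\sigma_j<\infty$. So $\{s^j\}$ is bounded, $y^j$ converges to some $\bar y$, and $\mu_j\to0$. Since $g(y^j)>\varepsilon$, we have $\mu_j=2(g(y^j)-\varepsilon)$ for large $j$, and $g(\bar y)=\varepsilon$.

Put $r^j=y^j-\bar y$ and $\tau_j=\sum_{i\ge j}\sigma_i>0$. Summing (3) gives
$$2\varepsilon\tau_j\le\|y^j-w\|^2-\|\bar y-w\|^2\le2\|y^0-w\|\,\|r^j\|.$$
Thus $r^j\neq0$ and $\tau_j=O(\|r^j\|)$.

Now apply (3) with $\bar y$ in place of $w$. It shows that $\|r^i\|$ is nonincreasing and that, for large $i$,
$$\|r^i\|^2-\|r^{i+1}\|^2=2\sigma_i\big(\langle s^i,r^i\rangle-g(y^i)+g(\bar y)\big)\le2\sigma_i\big(g(\bar y+2r^i)-2g(\bar y+r^i)+g(\bar y)\big).$$
A finite convex function on $\mathbb R^n$ satisfies $g(\bar y+r)=g(\bar y)+g'(\bar y;r)+o(\|r\|)$. So the last bracket is $o(\|r^i\|)$. Summing over $i\ge j$ yields $\|r^j\|^2\le\tau_j\,o(\|r^j\|)=o(\|r^j\|^2)$, a contradiction. □

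The second loop is a local test of a candidate $a$. It takes at most $k$ short steps, with subgradients evaluated at translated points.

**Algorithm LT**

**Data:** $a\in\mathbb R^n$, a unit vector $d$, an integer $k\ge1$, and $\varepsilon>0$.

**Step 0:** Set $z^0=\mathrm{IA}_\varepsilon(a)$ and $t=0$.

**Step 1:** If $\|z^t-a\|\ge3/\sqrt k$, *reject* $a$ and return $q=a+\frac13(z^t-a)$. Otherwise, if $t=k$, *accept* $a$ and stop.

**Step 2:** Set $v^t=z^t+d/k$, take $u^t\in\partial_2f(v^t,v^t)$, and compute
$$\eta_t=\max\{1,\|u^t\|\},\qquad z^{t+1}=\mathrm{IA}_\varepsilon\Big(z^t-\frac{u^t}{k\eta_t}\Big).$$
Increase $t$ by one and go to Step 1.

By Proposition 1, for every $w\in C_\varepsilon$ and every index $m$ reached by the test,
$$\|z^m-w\|^2\le\|a-w\|^2+\frac m{k^2}+\frac2k\sum_{t<m}\frac{\langle u^t,w-z^t\rangle}{\eta_t}. \tag{4}$$

### 3.2. The algorithm

Fix tolerances $0<\varepsilon_k\le1/k$. With $e_1,\dots,e_n$ the canonical basis, let
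$$D=\{e_1,\dots,e_n,\,-(e_1+\dots+e_n)/\sqrt n\}.$$
For each $u\ne0$, some $d\in D$ has $\langle u,d\rangle>0$.

**Algorithm TPA**

**Step 0:** Choose $x^0\in\mathbb R^n$ and set $k=1$.

**Step 1:** Declare every $d\in D$ active, and set $a_d=x^0$.

**Step 2:** If no direction is active, set $x^k=x^{k-1}$ and go to Step 4. Otherwise select the first active $d$ that minimizes $\|a_d-x^0\|$, and run LT with data $(a_d,d,k,\varepsilon_k)$. If $a_d$ is accepted, set $x^k=a_d$ and go to Step 4.

**Step 3:** Let $q$ be the returned point and $K=H(x^0,a_d)\cap H(a_d,q)$. If $K\cap B[x^0,k]=\emptyset$, deactivate $d$. Otherwise replace $a_d$ by $P_K(x^0)$. Go to Step 2.

**Step 4:** Increase $k$ by one and go to Step 1.

By Lemma 1, all operations are given by closed formulae. The method stores $n+O(1)$ vectors.

### 3.3. Convergence analysis of Algorithm TPA

We first show that an accepted point is an approximate solution, whichever direction produced it.

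**Proposition 2.** *Every iteration of TPA is finite. If iteration $k$ ends by acceptance, then $x^k$ is a $(4/\sqrt k)$-solution.*

*Proof.* Suppose that Step 3 replaces $a$ by $a^+\in H(x^0,a)\cap H(a,q)$. Using (2) twice,
$$\|a^+-x^0\|^2-\|a-x^0\|^2\ge\|a^+-a\|^2\ge\|q-a\|^2\ge1/k. \tag{5}$$
Active candidates stay in $B[x^0,k]$, so each direction is selected finitely often.

Suppose that $a$ is accepted. Then $\|z^t-a\|<3/\sqrt k$ for $0\le t\le k$. In particular $\|v^t-a\|\le4/\sqrt k$, and $z^0\in C_{\varepsilon_k}$ meets the first requirement of Definition 1. For $y\in C$ we have
$$\|z^k-y\|^2\ge\|a-y\|^2-6\|a-y\|/\sqrt k.$$
Comparing with (4) for $m=k$, we find $t<k$ with
$$\frac{\langle u^t,y-z^t\rangle}{\eta_t}\ge-\frac{3\|a-y\|}{\sqrt k}-\frac1{2k}.$$
Replacing $z^t$ by $v^t$ changes the left side by at most $1/k$. This gives the second requirement. □

Next we show that one good direction controls the entire iteration. Call $w\in C_{\varepsilon_k}$ *$(k,d)$-safe* if
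$$\langle u,w-z\rangle\le\|u\|/k \tag{6}$$
whenever $z\in C_{\varepsilon_k}$, $\|z-x^0\|\le\|w-x^0\|+3$ and $u\in\partial_2f(z+d/k,\,z+d/k)$.

**Proposition 3.** *Let $w$ be $(k,d)$-safe for some $d\in D$, and suppose that $R=\|w-x^0\|\le k$. Then iteration $k$ ends by acceptance and $\|x^k-x^0\|\le R$. The iteration uses at most $(n+1)k(1+kR^2)$ elements of $\partial_2f$.*

*Proof.* We claim that throughout the iteration $d$ is active and $w\in H(x^0,a_d)$. This holds initially, since $H(x^0,x^0)=\mathbb R^n$. While it holds, (2) gives $\|a_d-x^0\|\le R$.

Suppose that $d$ is selected and $a=a_d$ is rejected at index $m\le k$. The points $z^t$ with $t<m$ lie in $B[x^0,R+3]$. By (4), (6) and the rejection rule,
$$\|z^m-w\|^2\le\|a-w\|^2+3/k\le\|a-w\|^2+\tfrac13\|z^m-a\|^2.$$
Expanding gives $\langle z^m-a,w-a\rangle\ge\frac13\|z^m-a\|^2$, which says that $w\in H(a,q)$. So $w\in K\cap B[x^0,k]$. Hence $d$ stays active and $w\in H(x^0,P_K(x^0))$, proving the claim.

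The iteration is finite and $d$ is never deactivated, so it ends by acceptance. By the selection rule, every tested candidate lies in $B[x^0,R]$. By (5), each direction is therefore selected at most $1+kR^2$ times. Each test uses at most $k$ elements of $\partial_2f$. □

The following condition replaces (A1). It involves only $g$ and the tolerances.

**(B)** $\ \lim_{k\to\infty}k\,E_R(\varepsilon_k)=0$ for every $R>0$.

**Theorem 1.** *Assume* (A2), (A3), (A5) *and* (B). *Then the whole sequence $\{x^k\}$ generated by Algorithm TPA converges to $\hat x=P_S(x^0)$. For all large $k$, the point $x^k$ is a $(4/\sqrt k)$-solution, and iteration $k$ uses at most $(n+1)k(1+k\|\hat x-x^0\|^2)$ elements of $\partial_2f$.*

*Proof.* By Lemma 2, $\hat x$ is well defined, and there is $\hat u\in\partial_2f(\hat x,\hat x)$ with $\langle\hat u,y-\hat x\rangle\ge0$ for all $y\in C$. If $\hat u\ne0$, choose $d\in D$ with $\langle\hat u,d\rangle>0$. If $\hat u=0$, choose any $d\in D$. Put $R=\|\hat x-x^0\|$ and $R'=\|x^0\|+R+3$.

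Let $z\in C_{\varepsilon_k}\cap B[x^0,R+3]$ and $v=z+d/k$. Since $\langle\hat u,P_C(z)-\hat x\rangle\ge0$,
$$f(\hat x,v)\ge\langle\hat u,v-\hat x\rangle\ge\frac{\langle\hat u,d\rangle}k-\|\hat u\|\,E_{R'}(\varepsilon_k). \tag{7}$$
By (B), the right side is nonnegative for all $k\ge k_0$, where $k_0$ does not depend on $z$. For these $k$, (A3) gives $f(v,\hat x)\le0$. Thus every $u\in\partial_2f(v,v)$ satisfies $\langle u,\hat x-v\rangle\le0$, and so
$$\langle u,\hat x-z\rangle\le\langle u,d\rangle/k\le\|u\|/k.$$
Hence $\hat x$ is $(k,d)$-safe.

Let $k\ge\max\{k_0,R\}$. Propositions 2 and 3 show that $x^k$ is a $(4/\sqrt k)$-solution in $B[x^0,R]$, and they give the stated count. By Lemma 3, every cluster point of $\{x^k\}$ lies in $S\cap B[x^0,R]=\{\hat x\}$. The sequence is bounded, so it converges to $\hat x$. □

The constants and exponents of an error bound need not be known. Below, $\exp_m$ is the $m$-fold iterate of the exponential.

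**Corollary 1.** *Assume* (A2), (A3) *and* (A5). *Then* (B) *holds, and $x^k\to P_S(x^0)$, in each of the following cases.*

*i) $g$ is any convex function and $\varepsilon_k\le\bar\varepsilon_k$, for a positive sequence $\{\bar\varepsilon_k\}$ depending only on $g$.*

*ii) $\varepsilon_k=2^{-k}$, and for each $R$ there is $\theta>0$ with $E_R(t)=O(t^\theta)$ as $t\downarrow0$. This includes* (A1) *and every subanalytic $g$, in particular semialgebraic functions and maxima of finitely many real-analytic convex functions.*

*iii) $\varepsilon_k=1/\exp_k(k)$, and $g$ is definable in the structure $\mathbb R_{\mathrm{an,exp}}$. This includes every convex $g$ given by a finite formula in arithmetic operations, real powers, $\max$, $\exp$ and $\log$.*

*Proof.* i) Choose $\bar\varepsilon_k\in(0,1/k]$ with $E_k(\bar\varepsilon_k)\le k^{-2}$.

ii) Condition (B) follows from $k2^{-k\theta}\to0$. If $g(w)<0<g(y)$, the point $y+\frac{g(y)}{g(y)-g(w)}(w-y)$ lies in $C$, so (A1) gives $\theta=1$. For subanalytic $g$, the Łojasiewicz inequality (Bierstone and Milman (1988), Section 6) gives on each ball constants $\kappa,\theta>0$ with $\operatorname{dist}(y,C)\le\kappa\max\{g(y),0\}^\theta$.

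iii) Every function of one variable definable in $\mathbb R_{\mathrm{an,exp}}$ is eventually bounded by some $\exp_m$ (van den Dries and Miller (1994)). Apply this to $1/\tau$, where
$$\tau(s)=\sup\{t\in(0,1]:E_R(t)\le s^{-2}\}>0.$$
For large $k$ we obtain $\varepsilon_k<\tau(k)$, and so $E_R(\varepsilon_k)\le k^{-2}$. □

Case (ii) gives the conclusion of Santos and Scheimberg's theorem for TPA, with (A4) and (A6) deleted, (A1) weakened, and the limit identified.

**Corollary 2.** *Assume* (A2), (A3) *and* (A5). *If $f$ and $g$ are semialgebraic and $\varepsilon_k=2^{-k}$, then $\|x^k-\hat x\|=O(k^{-\theta})$ for some $\theta>0$ depending on the problem and on $x^0$.*

*Proof.* Let $\rho(\alpha)$ be the supremum of $\|x-\hat x\|$ over the $\alpha$-solutions $x$ in $B[x^0,\|\hat x-x^0\|]$. This set contains $\hat x$, by Lemma 2(iii). The function $\rho$ is semialgebraic by the Tarski–Seidenberg theorem. By Lemma 3 and compactness, $\rho(\alpha)\to0$ as $\alpha\downarrow0$. A semialgebraic function with this limit is $O(\alpha^{2\theta})$ for some $\theta>0$. Finally, $\|x^k-\hat x\|\le\rho(4/\sqrt k)$ for large $k$. □

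If the tolerances are too large for (B), a weaker guarantee remains.

**Proposition 4.** *Assume* (A2), (A3) *and* (A5), *and let $S$ be bounded. Then $\operatorname{dist}(x^k,S)\to0$ for all tolerances $0<\varepsilon_k\le1/k$.*

*Proof.* Choose $R$ with $\|x-x^0\|<R$ for all $x\in S$. Put $B=B[x^0,R+3]$ and fix $d\in D$. By Lemma 2(ii), the problem on $K_k=(C_{\varepsilon_k}\cap B)+d/k$ has a solution $p^k=w^k+d/k$. For $z\in C_{\varepsilon_k}\cap B$, $v=z+d/k$ and $u\in\partial_2f(v,v)$,
$$\langle u,w^k-z\rangle=\langle u,p^k-v\rangle\le f(v,p^k)\le0.$$
So $w^k$ is $(k,d)$-safe whenever $\|w^k-x^0\|\le R$.

Lemma 2(i) and (iii) give bounded $u^k\in\partial_2f(p^k,p^k)$ with $\langle u^k,y-w^k\rangle\ge0$ for $y\in C\cap B$. Thus $f(p^k,y)\ge-\|u^k\|/k$ for these $y$. By (A5), every cluster point $\bar w$ of $\{w^k\}$ lies in the convex set $S(f,C\cap B)$, which contains $S$.

If $\|\bar w-x^0\|\ge R$, this set contains a point $x$ with $\|x-x^0\|=R$. As $x$ is interior to $B$, it is a local, hence global, minimizer of $f(x,\cdot)$ on $C$. Then $x\in S$, contrary to the choice of $R$. So $\|w^k-x^0\|<R$ for large $k$. Propositions 2 and 3 and Lemma 3 finish the proof. □

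**Remark 1.** TPA evaluates $\partial_2f$ outside $C$, so it uses (A3) outside $C$. If (A1) is known to hold, one can take $d=0$ and replace IA$_\varepsilon$ by the reflection loop of Santos and Scheimberg, which ends in $C$. Then (6) holds directly for $w=\hat x$ and $z\in C$, and the proof of Theorem 1 needs pseudomonotonicity only on $C$.

The following example shows the error that the translations remove.

**Example 1.** Let $g(x)=\max\{|x_1|-1,x_2^2\}$ on $\mathbb R^2$. Then $C=[-1,1]\times\{0\}$ and (A1) fails. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\omega(0)=0$, and put
$$F(c,y)=y_2-c+\omega(\max\{-c,0\})\max\{y_1,0\}.$$
This function is continuous, convex in $y$, and decreases in $c$ at rate at least one. So $F(c,x)=0$ has a unique root $c=\phi(x)$, which is continuous in $x$.

Set $f(x,y)=F(\phi(x),y)$. It has the sign of $\phi(y)-\phi(x)$, so (A3) and (A5) hold, and $S=C$. At $v=(0,-h)$ with $h>0$ we have $u=(\omega(h),1)\in\partial_2f(v,v)$. For the solution $x^*=(1,0)$,
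$$\operatorname{dist}(v,C)=h,\qquad\langle u,x^*-v\rangle=h+\omega(h).$$
The error of the cut can thus decay arbitrarily slowly. There is no Lagrange multiplier either, since $f(x^*,v)+\lambda g(v)=-h+\lambda h^2<0$ for small $h$. Nevertheless, Corollary 1(ii) applies with the same tolerances for every $\omega$.

## 4. Sharpness results

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For such a function, $\omega(t)/t$ is nonincreasing. We say that $g$ *has modulus* $\omega$ if $E_R=O(\omega)$ for every $R$. In this section, $O(\cdot)$ refers to $t\downarrow0$.

A family $\Omega$ of moduli is *dominated* if there is a modulus $\omega_*$ with $\omega=O(\omega_*)$ for all $\omega\in\Omega$. Every countable family $\{\omega_j\}$ is dominated, by $\sum_j2^{-j}\omega_j/\omega_j(1)$. The family of all moduli is not, since $\sqrt{\omega_*}\ne O(\omega_*)$. Let $\mathcal P(\Omega)$ be the class of problems (1) that satisfy (A2), (A3) and (A5) and whose $g$ has a modulus in $\Omega$.

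At step $k$, a *method* queries a point $q^k$. It receives $g(q^k)$, an element of $\partial g(q^k)$ and an element of $\partial_2f(q^k,q^k)$, and it outputs a point $x^k$. Queries and outputs are Borel functions of the answers received so far and of a random seed $\xi$. TPA fits this model if it repeats its latest iterate during the inner loops.

**Theorem 2.** *Let $n\ge3$ and let $\Omega$ be a family of moduli. The following are equivalent.*

*i) $\Omega$ is dominated.*

*ii) For one fixed tolerance sequence, TPA converges to $P_S(x^0)$ on every problem in $\mathcal P(\Omega)$, for every oracle.*

*iii) There are $p>0$ and a method whose outputs converge to a solution with probability at least $p$ on every problem in $\mathcal P(\Omega)$, for every oracle.*

*Moreover, if* (i) *fails, then* (iii) *already fails for the single bifunction $f(x,y)=y_2-x_2$ and compact feasible sets.*

The proof needs two lemmas. Given $\delta_0>0$, call a finite or infinite sequence $\delta_1,\delta_2,\dots$ of integer powers of $2$ *admissible* if $\delta_m\le\delta_{m-1}/2$ for all its indices.

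**Lemma 4.** *Suppose that $\Omega$ is not dominated, and assign a number $t(\sigma)>0$ to each nonempty finite admissible sequence $\sigma$. Then there are $\omega\in\Omega$ and an infinite admissible sequence with $\omega(t(\delta_1,\dots,\delta_m))\ge\delta_m$ for all $m\ge1$.*

*Proof.* For each finite admissible $\sigma$, including the empty one, define the modulus
$$\omega_\sigma(s)=s+\inf\Big\{\delta\Big(1+\frac s{t(\sigma,\delta)}\Big):\ (\sigma,\delta)\text{ admissible}\Big\}.$$
These moduli form a countable, hence dominated, family. So some $\omega\in\Omega$ is not $O(\omega_\sigma)$ for any $\sigma$.

Concavity and monotonicity give $\omega(s)\le\omega(t)(1+s/t)$ for all $s,t>0$. If $\omega(t(\sigma,\delta))<\delta$ for every admissible extension $(\sigma,\delta)$, we would get $\omega\le\omega_\sigma$. Hence every $\sigma$ has an extension with $\omega(t(\sigma,\delta))\ge\delta$. Start from the empty sequence and iterate. □

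We now build constraints whose feasible points cannot be found. Let $\zeta$ be uniform on $[0,1]$ and independent of $\xi$. Put
$$I_j=4^{-j}\big(\lfloor4^j\zeta\rfloor+[0,1]\big),\qquad\psi_\zeta(s)=\sup_{j\ge1}\,(1+2^{-j})\operatorname{dist}(s,I_j).$$
The $j$-th term lies between $(1+2^{-j})(|s-\zeta|-4^{-j})$ and $(1+2^{-j})|s-\zeta|$. So $\psi_\zeta$ is finite and convex, $\psi_\zeta(\zeta)=0$, and $\psi_\zeta(s)>|s-\zeta|$ for $s\ne\zeta$. It follows that near any $s\ne\zeta$ only finitely many terms matter. There $\psi_\zeta$ is a maximum of finitely many affine functions with rational coefficients.

A *list* $h$ is a finite or infinite sequence of pairs $(\lambda_i,\varphi_i)$ with the following properties:

- The *weights* $\lambda_i$ lie in $(0,1]$, and tend to $0$ if $h$ is infinite.
- Each $\varphi_i:\mathbb R\to[0,\infty)$ is a maximum of finitely many affine functions, is $1$-Lipschitz, and is less than $1$ on $[-1,1]$.

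Define
$$g_{\zeta,h}(x)=\max\Big\{\|x\|_\infty-1,\ \psi_\zeta(x_3),\ \sup_i\lambda_i\big(\varphi_i(x_1)-x_2\big)\Big\}.$$
Since
$$\lambda_i\big(\varphi_i(x_1)-x_2\big)\le\lambda_i(1+\|x\|_1), \tag{8}$$
this function is finite and convex. Its feasible set is compact and nonempty. With $f(x,y)=y_2-x_2$, problem (1) is the minimization of $x_2$, and (A2), (A3) and (A5) hold.

Fix a method, and let the oracle return the subgradient of least norm. We write $\mathbb P_h$ for probability, over $(\zeta,\xi)$, in the run on $g_{\zeta,h}$.

**Lemma 5.** *For every list $h$, integer $T\ge1$ and $\theta>0$, there is $\lambda>0$ with the following property. If a list $h'$ is obtained from $h$ by adding or deleting pairs of weight at most $\lambda$, then the runs on $g_{\zeta,h}$ and $g_{\zeta,h'}$ agree through step $T$ with probability at least $1-\theta$.*

*Proof.* Let $q_3\neq\zeta$. By (8) and the properties of $\psi_\zeta$, near $q$ the function $g_{\zeta,h}$ is a maximum of finitely many affine functions. They come from a countable family that does not depend on $\zeta$. So the answer at $q$ lies in a countable set determined by $q$ and $h$.

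Fix $\xi$. By induction on the step, a countable set independent of $\zeta$ contains all queries up to and including the first one with third coordinate $\zeta$. Since $\zeta$ has no atoms, almost surely there is no such query.

Hence, for small $\lambda$, with probability at least $1-\theta$ we have
$$\psi_\zeta(q_3^k)>\lambda(1+\|q^k\|_1)\qquad\text{for all }k\le T.$$
On this event, (8) shows that $g_{\zeta,h}$ and $g_{\zeta,h'}$ coincide near each of these queries. The two runs therefore agree. □

*Proof of Theorem 2.* If $\omega_*$ dominates $\Omega$, choose $\varepsilon_k\in(0,1/k]$ with $\omega_*(\varepsilon_k)\le k^{-2}$. Then (B) holds throughout $\mathcal P(\Omega)$, and Theorem 1 gives (ii). Clearly (ii) implies (iii).

Now suppose that $\Omega$ is not dominated, and that a method succeeds with probability at least $p>0$ on all problems in $\mathcal P(\Omega)$ with $f(x,y)=y_2-x_2$ and compact $C$. Below, "interval" means a closed subinterval of $[-1,1]$ of positive length. For a finite list $h$ and an interval $J$, let $c(h,J)<1$ be the largest value of the functions of $h$ on $J$, or $0$ if $h$ is empty. Consider the following statement.

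> $\Pi(r)$: Given a finite list $h$, an interval $J$, numbers $\lambda,\delta>0$ and an integer $T_0\ge1$, one can append to $h$ finitely many pairs, with weights at most $\lambda$ and functions at most $c(h,J)+\delta$ on $[-1,1]$, so that the new list $h'$ satisfies $\mathbb P_{h'}(x_1^T\in J)\ge r$ for some $T\ge T_0$.

The statement $\Pi(0)$ is trivial, and $\Pi(r)$ is false for $r>1$. We obtain a contradiction by showing that $\Pi(r)$ implies $\Pi(r+p/2)$.

*Construction.* Let $h,J,\lambda,\delta,T_0$ be given and put $c=c(h,J)$. We may assume that $\lambda\le1$ and $c+\delta<1$. Choose an interval $J'$ and $\rho\in(0,1)$ such that $\operatorname{dist}(s,J')\le\rho$ implies $s\in\operatorname{int}J$. Choose an integer $M>4/p$ and disjoint intervals $J_1,\dots,J_M\subset J'$, and put $J_{m+M}=J_m$.

Let $h_0$ be $h$ followed by the pair $(\lambda,\varphi_*)$, where
$$\varphi_*(s)=c+\tfrac\delta2\operatorname{dist}(s,J').$$
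Set $\delta_0=\delta\rho/2$ and $\lambda_1=\lambda$. For an admissible sequence $\{\delta_m\}$, put $c_1=c$ and $c_{m+1}=c_m+\delta_m$. The limit $c_\infty$ satisfies $c_\infty\le c+\delta_0$ and $c_\infty-c_m\le2\delta_m$.

Suppose that $h_{m-1}$ and $\lambda_m$ are defined and $c(h_{m-1},J')\le c_m$, as holds for $m=1$. Append the constant function $c_m$ with weight $\lambda_m$. Then apply $\Pi(r)$ with $J_m,\lambda_m,\delta_m$ and $T_0+m$. This gives a finite list $h_m$ and a time $T_m\ge T_0+m$ with
$$\mathbb P_{h_m}(x_1^{T_m}\in J_m)\ge r.$$
All functions added in this round are at most $c_{m+1}$ on $[-1,1]$, so $c(h_m,J')\le c_{m+1}$. Choose $\lambda_{m+1}\le\lambda_m/2$ by Lemma 5 for $(h_m,T_m,2^{-m})$.

Fix these choices as functions of $(\delta_1,\dots,\delta_m)$. Apply Lemma 4 to the numbers $t_m=\lambda_{m+1}\delta_m$. It gives $\omega\in\Omega$ and an admissible sequence with $\omega(t_m)\ge\delta_m$ for all $m$. Let $h_\infty$ be the resulting infinite list. By the choice of $\lambda_{m+1}$,
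$$\mathbb P_{h_\infty}(x_1^{T_m}\in J_m)\ge r-2^{-m}. \tag{9}$$

*The limit problem belongs to $\mathcal P(\Omega)$.* The feasible set of $g_{\zeta,h_\infty}$ is the polyhedron
$$\|x\|_\infty\le1,\qquad x_3=\zeta,\qquad x_2\ge\varphi(x_1)\ \text{ for }\varphi\text{ in }h_0,\qquad x_2\ge c_\infty.$$
Let $g_{\zeta,h_\infty}(y)\le t$. Then $y$ violates the last inequality by at most $2\delta_m+t/\lambda_m$, for every $m$. It violates the others by $O(t)$, and $t=O(\omega(t))$.

The numbers $t_m$ decrease to $0$. For $t_m\le t\le t_{m-1}$ with $m\ge2$,
$$\delta_m\le\omega(t_m)\le\omega(t),\qquad \frac t{\lambda_m}=\frac{t\,\delta_{m-1}}{t_{m-1}}\le\frac{t\,\omega(t_{m-1})}{t_{m-1}}\le\omega(t).$$
By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So $g_{\zeta,h_\infty}$ has modulus $\omega$, for every $\zeta$.

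*The gain in probability.* The minimum of $x_2$ on this polyhedron is $c_\infty$, and it is attained for $x_1\in J'$. Every solution therefore satisfies $\varphi_*(x_1)\le c+\delta\rho/2$, and so $x_1\in\operatorname{int}J$.

Let $A$ be the event that the run for $h_\infty$ converges to a solution, and let $X$ be the first coordinate of the limit. By hypothesis and Fubini's theorem, $A$ has probability at least $p$. Since $J_1,\dots,J_M$ are disjoint, for some $i$ the event $A\cap\{X\notin J_i\}$ has probability at least $p-1/M$. On this event, $x_1^k\in J\setminus J_i$ for all large $k$. Together with (9), this gives
$$\liminf_{m\to\infty,\ m\equiv i\ (\mathrm{mod}\ M)}\mathbb P_{h_\infty}(x_1^{T_m}\in J)\ge r+p-\frac1M>r+\frac{3p}4.$$
Fix $T=T_m$ for which this probability is at least $r+3p/4$. By Lemma 5 for $(h_\infty,T,p/4)$, a sufficiently long finite list $h_l$ satisfies
$$\mathbb P_{h_l}(x_1^T\in J)\ge r+p/2.$$
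All pairs appended to $h$ in forming $h_l$ have weights at most $\lambda$ and functions at most $c+\delta$ on $[-1,1]$. This proves $\Pi(r+p/2)$. □

## 5. Conclusion

For solvable problems satisfying (A3) and (A5), translating the evaluation points makes exact feasibility unnecessary. The iterates converge to the nearest solution once the tolerances are matched to an error bound for $g$, whatever the modulus of continuity of $f$. In dimension at least three, no method with the same oracle covers a family of error bounds that this algorithm cannot cover.

We have bounded the number of diagonal subgradients used in each sufficiently late iteration. For the evaluations of $g$ we have proved only finiteness, and their number may be very large for degenerate constraints. We report no numerical experiments.

## References

Bauschke, H.H., Combettes, P.L. (2001), A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Mathematics of Operations Research*, 26, 248-264.

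Bierstone, E., Milman, P.D. (1988), Semianalytic and subanalytic sets, *Publications Mathématiques de l'IHÉS*, 67, 5-42.

Burachik, R.S., Díaz Millán, R. (2016), A projection algorithm for non-monotone variational inequalities, arXiv:1609.09569.

Cegielski, A., Gibali, A., Reich, S., Zalas, R. (2013), An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space, arXiv:1304.0690.

Deng, L., Hu, R., Fang, Y. (2020), A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022.

Díaz Millán, R. (2026), A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence, arXiv:2606.17640.

van den Dries, L., Miller, C. (1994), On the real exponential field with restricted analytic functions, *Israel Journal of Mathematics*, 85, 19-56.

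Fan, K. (1972), A minimax inequality and applications, in *Inequalities III*, Academic Press, 103-113.

Goldstein, A.A. (1977), Optimization of Lipschitz continuous functions, *Mathematical Programming*, 13, 14-22.

Herman, G.T. (1975), A relaxation method for reconstructing objects from noisy X-rays, *Mathematical Programming*, 8, 1-19.

Hoffman, A.J. (1952), On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, 49, 263-265.

Iusem, A.N., Jofré, A., Thompson, P. (2019), Incremental constraint projection methods for monotone stochastic variational inequalities, *Mathematics of Operations Research*, 44, 236-263.

Konnov, I.V. (1998), A combined relaxation method for variational inequalities with nonlinear constraints, *Mathematical Programming*, 80, 239-252.

Nemirovski, A.S., Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley.

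Santos, P.S.M., Scheimberg, S. (n.d.), A double-projection algorithm for equilibrium problems.

Yao, Y., Jolaoso, L.O., Shehu, Y., Yao, J.-C. (2026), Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds, arXiv:2609.32981.

Zhang, H., Chen, L., Xu, J., Zhang, J. (2024), Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530.

Zhang, L., He, N., Muehlebach, M. (2024), Primal methods for variational inequality problems with functional constraints, arXiv:2403.12859.
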